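# Finite-sample size of unadjusted tests for multi-arm trials with generalized linear models under covariate-adaptive randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-arm trials are often randomized on covariates that the analysis then omits. Zhai and Hu (2026a) showed that, in the limit and under the global null, the resulting test is conservative, valid or inflated according to the type of endpoint. We prove finite-sample versions of these three conclusions. They hold at every level, conditionally on the realized covariates and allocation, and whatever the effects of the arms that are not being compared. For binary endpoints and equal arm sizes, all Schur-convex tests are conservative once a chi-square measure of imbalance is below an explicit threshold. For every sample size, this threshold is sharp as the prognostic odds ratios tend to one. For unequal arm sizes, we bound the relative size inflation of Fisher's exact test uniformly over levels. For Poisson, negative binomial and gamma endpoints, we give the exact law under any design and show that the ordering is reversed. The binary results yield unadjusted procedures with strong family-wise error control in finite samples.

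## 1. Introduction

Many clinical trials compare several treatments with a shared control, and allocate patients by covariate-adaptive randomization (CAR). The primary analysis nevertheless often uses a generalized linear model (GLM) that contains only the treatment indicators. Its standard errors and reference distributions then describe an experiment other than the one performed.

The large-sample consequences are well understood. Gail (1988) studied pooling across perfectly balanced strata. Shao, Yu and Zhong (2010), Shao and Yu (2013) and Li et al. (2021) treated two-arm tests under CAR, and Bugni, Canay and Shaikh (2019) treated linear analyses of several arms. Zhai and Hu (2026a, Theorems 1–4) obtained the joint limit of the GLM Wald statistics under the global null. With finitely many strata and bounded within-stratum imbalances, they found the test conservative for binary outcomes, valid for Poisson outcomes, and inflated for gamma and negative binomial outcomes. Zhai and Hu (2026b) derived limits under arbitrary treatment effects for restricted mean survival times.

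These results do not determine the size of a test in a given trial, or at the small levels that multiplicity adjustments require. When covariates are weakly prognostic, the limiting conservativeness is slight, and an approximation error could reverse it. Sudijono, Dobriban and Tchetgen Tchetgen (2026) study the validity of Fisher randomization tests under a weak null hypothesis. Our question is different, because our reference distribution ignores the design.

We make three contributions.

1. For binary endpoints, we prove a finite-sample stochastic ordering of the arm totals that tolerates within-stratum imbalance, and we identify how much imbalance it can tolerate (Theorem 1 and Proposition 1).
2. For the other endpoints, we obtain the exact law and the opposite ordering under every design, including minimization (Theorem 2).
3. We bound the size of Fisher's test for arbitrary arm sizes, and deduce strong family-wise error control (Theorem 3 and Corollary 1).

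Several ingredients are classical. Hoeffding (1956) compared one sum of heterogeneous Bernoulli variables with a binomial variable. The exactly balanced two-arm case of Theorem 1 is a short consequence of Newton's inequalities (Hardy, Littlewood and Pólya, 1952). Theorem 2 combines a standard Dirichlet representation with the unbiasedness of Schur-convex tests, which Cohen and Sackrowitz (1987) proved for log-concave exponential families; see Yu (2009) for related one-sample orderings. The main new work is the binary case with several arms and imperfect balance. It rests on a correlation inequality in the spirit of Harris (1977) and a quantitative form of Newton's inequalities.

Section 2 sets out the framework, Section 3 states the main results, Section 4 constructs valid procedures, and Section 5 discusses limitations. All proofs are in the Supplementary Materials at the end.

## 2. Tests under Generalized Linear Models

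### 2.1 Framework and Notation

Subjects are allocated to a control arm $0$ and treatment arms $1,\dots,K$. A stratum is a value of the covariate profile. Let $\mathcal D$ collect all covariates and assignments. Probabilities are conditional on $\mathcal D$ unless stated otherwise, so the covariates need not be identically distributed and the number of strata is unrestricted.

**Assumption 1.** Given $\mathcal D$, the outcomes are independent and belong to one of the following families: Bernoulli, Poisson, negative binomial with known size $\nu$, or gamma with known shape $\nu$. A subject in stratum $s$ and arm $k$ has mean $\mu_k(s)$, an interior point of the mean space.

The hypothesis $H_{0k}$ states that $\mu_k(\cdot)=\mu_0(\cdot)$. In a GLM with mean $h(\delta_0+\delta_k+\boldsymbol\xi^T\boldsymbol Z)$ this is $\delta_k=0$, for any link. We do not need this form of the mean. A set $J$ of at least two arms is *null* if its arms share one mean function $\mu(\cdot)$.

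Let $n_k(s)$ be the number of subjects in arm $k$ and stratum $s$. Put $n_k=\sum_s n_k(s)\ge1$, and let $X_k$ be the outcome total in arm $k$. For two arms $k,l$, write $d_s=n_k(s)-n_l(s)$ and

$$
\chi^2_{kl}=\sum_s\frac{d_s^2}{n_k(s)+n_l(s)},
$$

where empty strata are omitted. If $n_k=n_l$, this is Pearson's statistic for the arm-by-stratum table. We call $J$ *balanced* if $\chi^2_{kl}=0$ for all $k,l\in J$.

### 2.2 Working Model and Test

The working model gives all subjects of an arm the same mean. Put $X=(X_k)_{k\in J}$ and $M=\sum_{k\in J}X_k$. Under the working null, the law $Q_m$ of $X$ given $M=m$ is free of the common mean. It is multivariate hypergeometric, multinomial, Dirichlet-multinomial or scaled Dirichlet for the four families, respectively. For a test $\varphi(X)\in[0,1]$, the expectation $Q_m\varphi$ is its conditional size when the working model is correct.

A function is *Schur-convex* if it is symmetric and does not decrease when an amount is transferred from one coordinate to another that is at least as large (Marshall, Olkin and Arnold, 2011). Suppose the arms in $J$ have a common size $n$. The following tests are then Schur-convex, for any critical value depending on $M$.

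- The two-sided Wald test of $H_{0k}$, with $J=\{0,k\}$, based on
$$
S_k=\frac{h^{-1}(X_k/n)-h^{-1}(X_0/n)}{\mathrm{se}(M)},
$$
where $h$ is monotone and the standard error is evaluated under the null. We set $S_k=0$ if $X_k=X_0$, and allow infinite values.
- The score and likelihood ratio tests of homogeneity over $J$, and the test based on the largest pairwise contrast on the link scale.
- For binary outcomes, the two-sided Fisher test and its extension by Freeman and Halton (1951).

**Remark 1.** If the standard error is evaluated at the unrestricted fit, the logit Wald statistic is not monotone for extreme tables (Hauck and Donner, 1977). Theorem 1 then bounds its size by the working size of the smallest Schur-convex test containing it. The two versions of $S_k$ are asymptotically equivalent under the null.

## 3. Main Results

### 3.1 Main Theorem

For binary outcomes, let $\theta_s=\operatorname{logit}\mu(s)$. Let $\Lambda\ge1$ be any bound on the odds ratios between strata, so that $|\theta_s-\theta_{s'}|\le\log\Lambda$ for all $s,s'$.

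**Theorem 1.** Suppose that the outcomes are binary, that $J$ is null, and that its arms have a common size $n\ge2$. If

$$
\max_{k,l\in J}\chi^2_{kl}\le\frac{2n}{2(n-1)\Lambda^4+1},\tag{3.1}
$$

then, for every Schur-convex test $\varphi$ and every $m$,

$$
\mathbb E\{\varphi(X)\mid M=m\}\le Q_m\varphi .\tag{3.2}
$$

Condition (3.1) holds whenever $\max\chi^2_{kl}\le\Lambda^{-4}$. For a balanced set, it holds whatever the stratum risks. The threshold tends to $2n/(2n-1)$ as $\Lambda\downarrow1$, and this value cannot be increased.

**Proposition 1.** Let $J=\{k,l\}$, $n_k=n_l=n\ge2$ and $\chi^2_{kl}>2n/(2n-1)$. For every $\Lambda>1$, there is a binary null model with odds ratios at most $\Lambda$ in which

$$
\mathbb E\{\varphi(X)\mid M=m\}>Q_m\varphi
$$

for every $m$ and every Schur-convex test that is not constant on the support of $Q_m$.

The remaining endpoints need no condition on the within-stratum imbalances. Let $\mu_{k1},\dots,\mu_{kn_k}$ be the means of the subjects in arm $k$, with average $\bar\mu_k$. Define

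$$
\Theta_k=\begin{cases}\bar\mu_k,&\text{Poisson},\\ \sum_i D_{ki}\mu_{ki},&\text{gamma or negative binomial},\end{cases}
$$

where the vectors $(D_{ki})_i$ are independent and Dirichlet$(\nu,\dots,\nu)$.

**Theorem 2.** Suppose that the outcomes are Poisson, negative binomial or gamma. Under any allocation, the following hold.

(a) The arm totals have the same joint law as in the working model with random arm means $\Theta_0,\dots,\Theta_K$. Hence every test that is unbiased at level $\alpha$ in the working model rejects with probability at least $\alpha$.

(b) If the arms in a null set $J$ have equal sizes, then every Schur-convex test satisfies

$$
\mathbb E\{\varphi(X)\mid M=m\}\ge Q_m\varphi .\tag{3.3}
$$

(c) In (b), let $J$ consist of two arms, and let $\varphi$ not be $Q_m$-almost surely constant. For Poisson outcomes, equality holds exactly when the two values of $\bar\mu_k$ agree. For the other two families, it holds exactly when all subjects in both arms have the same mean.

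### 3.2 Test Size under Commonly Used Models

The table compares these results with those of Zhai and Hu (2026a). The finite-sample column refers to Schur-convex tests with equal arm sizes, and to any link.

| Endpoint | Limit under bounded imbalance | Finite samples, every level |
|---|---|---|
| Binary or dichotomized ordinal | Conservative | Conservative under (3.1) |
| Poisson | Valid | Exact if balanced; never conservative |
| Exponential, gamma | Inflated | At least the working size, for every design |
| Negative binomial | Inflated | At least the working size, for every design |

**Logistic regression.** The proof also quantifies the conservativeness. For two arms, let $v$ be the variance of the log odds among their $2n$ subjects, and put

$$
\tau=\frac{v\,[\,2n-\chi^2_{kl}\{2(n-1)\Lambda^4+1\}\,]}{2n(n-1)\Lambda^2}.
$$

Under (3.1) we have $\tau\ge0$, and (3.2) improves to

$$
\mathbb E\{\varphi(X)\mid M=m\}\le
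\frac{Q_m\{\varphi\,e^{-\tau(X_k-X_l)^2/4}\}}{Q_m\{e^{-\tau(X_k-X_l)^2/4}\}}.\tag{3.4}
$$

The Gaussian factor is the finite-sample counterpart of the reduced limiting variance.

**Poisson regression.** For a balanced null set, Theorem 2(a) shows that the working model describes the arm totals exactly. If imbalance separates $\bar\mu_k$ from $\bar\mu_0$, part (c) shows strict inflation.

**Gamma and exponential models.** Here more can be said about a balanced null set. We have $\log X_k=\log\Theta_k+\log G_k$, where the $\Theta_k$ are i.i.d. and the $G_k$ are i.i.d. gamma variables independent of them. Adding an independent variable to one with a log-concave density increases all differences between its quantiles (Shaked and Shanthikumar, 2007, Section 3.B). The density of $\log G_k$ is log-concave. A quantile coupling therefore makes every $|\log(X_k/X_0)|$ at least as large as under the working null, simultaneously in $k$. For the log and inverse links, $|S_k|$ increases with this quantity. Under the global null, the two-sided Simes, Hochberg and Dunnett procedures thus reject at least as often as in the working model.

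### 3.3 Additional Results with Unequal Arm Sizes

Incomplete blocks usually leave the arm sizes slightly different. For two arms $k,l$, let

$$
\Delta_{kl}=\max\Big\{\sum_s(d_s)_+,\ \sum_s(-d_s)_+\Big\}.
$$

Let $n^*_{kl}$ be the smallest of the counts $n_k(s),n_l(s)$ over the strata occurring in either arm. Let $p_{kl}$ be the unstratified two-sided Fisher p-value, defined as twice the smaller hypergeometric tail probability, truncated at one.

**Theorem 3.** Suppose that the outcomes are binary, that $\{k,l\}$ is null, and that $n^*_{kl}\ge1$. For arbitrary arm sizes, every $m$ and every $\alpha\in(0,1)$,

$$
\mathbb P(p_{kl}\le\alpha\mid M=m)\le\alpha\,e^{\eta_{kl}},
\qquad
\eta_{kl}=\frac{\Lambda^4\Delta_{kl}^2}{2n^*_{kl}} .
$$

Consider the setting of Theorem 1 of Zhai and Hu (2026a), with $N$ subjects, i.i.d. covariates, finitely many strata and within-stratum imbalances that are $O_p(1)$. There $\eta_{kl}=O_p(1/N)$. The bound controls the *relative* error, uniformly over all levels and all stratum risks with odds ratios at most $\Lambda$.

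## 4. Constructing Valid Tests

We consider binary outcomes and two procedures that ignore the covariates.

- *Holm's procedure* (Holm, 1979) is applied to $p_{01},\dots,p_{0K}$.
- The *closed procedure* (Marcus, Peritz and Gabriel, 1976) uses, for each $J\ni0$, a Schur-convex test $\varphi_J$ with $Q_m\varphi_J\le\alpha$ for all $m$. It rejects $H_{0k}$ if $\varphi_J$ rejects for every $J$ containing $0$ and $k$.

**Corollary 1.** Let $I\ne\emptyset$ index the true null hypotheses, and let the effects of the other arms be arbitrary.

(a) If $\{0\}\cup I$ satisfies the conditions of Theorem 1, both procedures have family-wise error rate at most $\alpha$.

(b) For arbitrary arm sizes with $n^*_{0k}\ge1$ for all $k\in I$, Holm's procedure has family-wise error rate at most $\alpha|I|^{-1}\sum_{k\in I}e^{\eta_{0k}}$.

**Remark 2.** All results apply to any subsample selected from $\mathcal D$. In the setting following Theorem 3, the arm sizes can be equalized by omitting the last $O_p(1)$ subjects of the larger arms. Then $\chi^2_{kl}=O_p(1/N)$, so (3.1) holds with probability tending to one. Given $\Lambda$, it can be checked from the allocation alone. Under any design, including minimization, retaining $\min_k n_k(s)$ subjects per arm in each stratum makes the trial balanced, and no bound $\Lambda$ is needed.

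## 5. Discussion

The classification of endpoints found by Zhai and Hu (2026a) reflects exact orderings of the arm totals. For binary outcomes, the ordering survives a definite amount of imbalance. For the other three families, the opposite ordering survives any amount.

Some limitations remain. Our results strengthen the conclusions about size, and they complement the Gaussian limit rather than replace it. The exact binary ordering requires equal arm sizes; otherwise we prove only the multiplicative bound of Theorem 3. The factor $\Lambda^4$ is restrictive for strongly prognostic strata, and we claim sharpness only as $\Lambda\downarrow1$. Dispersion parameters are taken as known. Finally, the many-to-one Simes, Hochberg and Dunnett tests are not symmetric in all arms, so Theorem 1 does not cover them.

## Supplementary Materials

We repeatedly use Chebyshev's covariance inequality: two nondecreasing functions of one random variable have nonnegative covariance. The covariance is positive if one function is strictly increasing and the other is not almost surely constant.

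### S1. A correlation inequality

**Lemma 1.** Suppose that the arms in $J$ have a common size $n$. In each of the four families, bounded Schur-convex functions $\varphi,\psi$ satisfy $\operatorname{Cov}_{Q_m}(\varphi,\psi)\ge0$.

*Proof.* Consider first the discrete families. Start from $U_0=0\in\mathbb Z^J$. From state $y$, add the unit vector $\mathbf 1_l$ with probability proportional to $c(y_l)$, where

$$
c(a)=n-a,\qquad c(a)=1,\qquad c(a)=n\nu+a
$$

for Bernoulli, Poisson and negative binomial outcomes, respectively. Since $c$ is affine, the normalizing constant depends only on the step number. Hence $\mathbb P(U_m=x)\propto\prod_l\{c(0)\cdots c(x_l-1)/x_l!\}$, which is $Q_m$.

Put $\varphi_j(y)=\mathbb E\{\varphi(U_m)\mid U_j=y\}$. This function is symmetric. We show by backward induction that it is Schur-convex.

Let $f=\varphi_{j+1}$, and compare the states $y=(a,b,\dots)$ and $y'=(a+1,b-1,\dots)$, where $a\ge b$. Additions to the other coordinates have the same weights in both states, and contribute nonnegatively to $\varphi_j(y')-\varphi_j(y)$. Because $c$ is affine, additions to the first two coordinates contribute a positive multiple of

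$$
c(a+1)\{f(a+2,b-1)-f(a+1,b)\}+c(b)\{f(a+1,b)-f(a,b+1)\}.
$$

Terms with weight zero are omitted. Both differences are nonnegative, the second being zero if $a=b$. This completes the induction. The same holds for the analogous functions $\psi_j$.

Given $U_j=y$, both $\varphi_{j+1}(y+\mathbf 1_l)$ and $\psi_{j+1}(y+\mathbf 1_l)$ are nondecreasing functions of $y_l$. Their conditional covariance over the random choice of $l$ is therefore nonnegative. Orthogonality of martingale increments gives

$$
\operatorname{Cov}_{Q_m}(\varphi,\psi)=\sum_{j=0}^{m-1}\mathbb E\operatorname{Cov}\{\varphi_{j+1}(U_{j+1}),\psi_{j+1}(U_{j+1})\mid U_j\}\ge0 .
$$

For gamma outcomes, rescale so that $Q_m$ is the law of $D\sim\text{Dirichlet}(n\nu,\dots,n\nu)$. Given $D$, let $U_j$ count $j$ independent draws from $D$. This is the urn with $c(a)=n\nu+a$. Put $\varphi_j(y)=\mathbb E\{\varphi(D)\mid U_j=y\}$.

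The posterior law is Dirichlet with parameters $n\nu+y_l$. Changing $(y_1,y_2)$ while fixing their sum affects only the law of $D_1/(D_1+D_2)$, which is independent of $D_1+D_2$ and the other coordinates. The density of $u=|\log(D_1/D_2)|$ is proportional to $\cosh\{(y_1-y_2)u/2\}$ times a factor depending only on $u$ and $y_1+y_2$. So $u$ increases stochastically with $|y_1-y_2|$, and $\varphi_j$ is Schur-convex.

The discrete case gives $\operatorname{Cov}\{\varphi_j(U_j),\psi_j(U_j)\}\ge0$. Since $U_j/j\to D$ almost surely, the bounded martingales $\varphi_j(U_j)$ and $\psi_j(U_j)$ converge in $L^2$ to $\varphi(D)$ and $\psi(D)$. ∎

### S2. A quantitative form of Newton's inequalities

Take $n$ subjects whose log odds $\theta_i$ lie in an interval of length at most $\log\Lambda$. Put $w_i=e^{\theta_i}$, and let $e_x$ be the $x$th elementary symmetric polynomial in the $w_i$, with $e_x=0$ outside $0\le x\le n$. Define

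$$
E_x=e_x\Big/\binom nx,\qquad \lambda_x=\log\frac{E_{x+1}}{E_x}\quad(0\le x\le n-1),\qquad v=\frac1n\sum_i(\theta_i-\bar\theta)^2 .
$$

**Lemma 2.**

(a) For every $i$ and $x$, we have $\dfrac1{n\Lambda}\le\dfrac{\partial\lambda_x}{\partial\theta_i}\le\dfrac\Lambda n$.

(b) For $1\le x\le n-1$, we have $\lambda_{x-1}-\lambda_x\ge\dfrac{v}{(n-1)\Lambda^2}$.

(c) For each $x$, one can append a subject with log odds in $[\min_i\theta_i,\max_i\theta_i]$ without changing $\lambda_x$.

*Proof.* Let $P_x$ be the law of the independent Bernoulli outcomes $Y_i$ given $\sum_iY_i=x$. Put $\pi_i(x)=P_x(Y_i=1)=\partial\log e_x/\partial\theta_i$. Superscripts on $e$ indicate deleted subjects.

(a) Let $\gamma_i=\partial\lambda_x/\partial\theta_i=\pi_i(x+1)-\pi_i(x)$, so that $\sum_i\gamma_i=1$. From $e_x=e^i_x+w_ie^i_{x-1}$,

$$
\gamma_i=\frac{w_i\{(e^i_x)^2-e^i_{x-1}e^i_{x+1}\}}{e_xe_{x+1}} .
$$

Fix $j\ne i$ and write $f_x=e^{ij}_x$. The expression in braces equals $A+Bw_j+Cw_j^2$, where

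$$
A=f_x^2-f_{x-1}f_{x+1},\quad B=f_xf_{x-1}-f_{x-2}f_{x+1},\quad C=f_{x-1}^2-f_{x-2}f_x .
$$

All three are nonnegative, because $(f_x)$ is log-concave with no internal zeros. Thus

$$
\frac{\gamma_i}{\gamma_j}=\frac{A/w_j+B+Cw_j}{A/w_i+B+Cw_i}\in[\Lambda^{-1},\Lambda].
$$

Together with $\sum_i\gamma_i=1$, this proves (a).

(b) Put $F=\sum_iw_i(1-Y_i)$ and $G=\sum_iY_i/w_i$. Adding or deleting one success gives, under $P_x$,

$$
\mathbb EF=(n-x)e^{\lambda_x},\qquad \mathbb EG=xe^{-\lambda_{x-1}}.\tag{S.1}
$$

The second formula also holds for $x=n$. Moreover, $(w_j/w_i)P_x(Y_i=1,Y_j=0)=P_x(Y_i=0,Y_j=1)$. Summing over $i\ne j$ gives $\mathbb E(FG)=x(n-x)$.

Let $c_{ij}=-\operatorname{Cov}(Y_i,Y_j)$. The rows of the covariance matrix sum to zero, so

$$
x(n-x)\big(1-e^{\lambda_x-\lambda_{x-1}}\big)=\operatorname{Cov}(F,G)=\sum_{i<j}c_{ij}\frac{(w_i-w_j)^2}{w_iw_j}.\tag{S.2}
$$

Write $\pi_i=\pi_i(x)$. Applying (a) at index $x-1$ to the subjects other than $i$ gives

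$$
c_{ij}=\pi_i(1-\pi_i)\{P_x(Y_j=1\mid Y_i=0)-P_x(Y_j=1\mid Y_i=1)\}\ge\frac{\pi_i(1-\pi_i)}{(n-1)\Lambda}.
$$

Next, $\pi_i=(w_if_{x-1}+w_iw_jf_{x-2})/e_x\ge\pi_j/\Lambda$. Averaging over $j$ yields $\pi_i\ge x/(n\Lambda)$. Interchanging successes and failures yields $1-\pi_i\ge(n-x)/(n\Lambda)$. Since either $\pi_i\ge x/n$ or $1-\pi_i\ge(n-x)/n$,

$$
\pi_i(1-\pi_i)\ge\frac{x(n-x)}{n^2\Lambda}.
$$

Finally, $(w_i-w_j)^2/(w_iw_j)\ge(\theta_i-\theta_j)^2$ and $\sum_{i<j}(\theta_i-\theta_j)^2=n^2v$. Substituting in (S.2) and using $u\ge1-e^{-u}$ proves (b).

(c) After a subject with odds $w$ is appended, $e^{\lambda_x}$ becomes

$$
\frac{(n-x)e^{\lambda_x}+(x+1)w}{(n+1-x)+xwe^{-\lambda_{x-1}}},
$$

where terms with the factor $x$ vanish if $x=0$. This equals $e^{\lambda_x}$ when

$$
\frac1w=(x+1)e^{-\lambda_x}-xe^{-\lambda_{x-1}}=\sum_i\frac{\gamma_i}{w_i}.
$$

The last equality follows from the formula for $\mathbb EG$ in (S.1), under $P_{x+1}$ and $P_x$. So $w$ is a weighted harmonic mean of the $w_i$, and lies in their range. ∎

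### S3. Proof of Theorem 1 and of (3.4)

Let $E^k_x$ and $\lambda^k_x$ be the quantities of Section S2 for arm $k$. Since $\mathbb P(X_k=x)\propto\binom nxE^k_x$, the conditional law of $X$ has density proportional to $\prod_kE^k_{x_k}$ with respect to $Q_m$. Both $Q_m$ and $\varphi$ are symmetric, so

$$
\mathbb E\{\varphi(X)\mid M=m\}=\frac{Q_m(\varphi\psi)}{Q_m\psi},\qquad
\psi(x)=\sum_\sigma\prod_{k\in J}E^{\sigma(k)}_{x_k},
$$

where $\sigma$ ranges over the permutations of $J$. By Lemma 1, it suffices to show that $-\psi$ is Schur-convex.

With all but two coordinates fixed, $\psi$ is a nonnegative combination of the functions

$$
\rho(a,b)=E^k_aE^l_b+E^l_aE^k_b,\qquad k\ne l .
$$

We must therefore show that $\rho(a+1,b-1)\le\rho(a,b)$ for $1\le b\le a\le n-1$.

Fix $k,l$, and write $\chi^2=\chi^2_{kl}$. Let $\bar\theta$ and $v$ be the mean and variance of the log odds over both arms. By the Cauchy–Schwarz inequality,

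$$
\sum_s|d_s|\,|\theta_s-\bar\theta|\le(2nv\chi^2)^{1/2}.\tag{S.3}
$$

*Step 1: the difference between the arms.* Match subjects of the two arms within strata as far as possible. Stratum $s$ leaves $|d_s|$ subjects unmatched. The arms have equally many unmatched subjects, and we pair these arbitrarily. Move the log odds of one arm linearly to those of their partners. Lemma 2(a), the triangle inequality and (S.3) give

$$
|\lambda^k_x-\lambda^l_x|\le\beta:=\frac\Lambda n(2nv\chi^2)^{1/2}\qquad\text{for all }x .
$$

*Step 2: the curvature within the arms.* Let $v_k,v_l$ be the within-arm variances of the log odds, and let $2\delta$ be the difference of the arm means. Then $(v_k+v_l)/2=v-\delta^2$. Also $\delta=\sum_sd_s(\theta_s-\bar\theta)/(2n)$, so (S.3) gives $\delta^2\le v\chi^2/(2n)$. By Lemma 2(b), $\bar\lambda_x=(\lambda^k_x+\lambda^l_x)/2$ satisfies

$$
\bar\lambda_{x-1}-\bar\lambda_x\ge\kappa:=\frac{v\{1-\chi^2/(2n)\}}{(n-1)\Lambda^2}.
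$$

*Step 3: comparison of the two effects.* Put $g_x=\tfrac12\log(E^k_xE^l_x)$ and $r_x=\tfrac12\log(E^k_x/E^l_x)$. Then

$$
\rho(a,b)=2e^{g_a+g_b}\cosh(r_a-r_b).
$$

Let $t=a-b$, and replace $(a,b)$ by $(a+1,b-1)$. By Step 2, $g_a+g_b$ changes by $\bar\lambda_a-\bar\lambda_{b-1}\le-(t+1)\kappa$. By Step 1, $|r_a-r_b|\le t\beta/2$, and this difference changes by at most $\beta$. Since $(\log\cosh)'(u)\le u$ for $u\ge0$, the term $\log\cosh(r_a-r_b)$ increases by at most

$$
\int_{t\beta/2}^{t\beta/2+\beta}u\,du=\frac{(t+1)\beta^2}2 .
$$

Consequently,

$$
\log\frac{\rho(a+1,b-1)}{\rho(a,b)}\le-(t+1)\Big(\kappa-\frac{\beta^2}2\Big)=-(t+1)\tau .\tag{S.4}
$$

Condition (3.1) gives $\tau\ge0$, which proves the theorem.

For two arms, the same move increases $t^2/4$ by $t+1$. Thus (S.4) shows that $\rho\,e^{\tau t^2/4}$ is nonincreasing in $|t|$. Chebyshev's covariance inequality, under the law proportional to $e^{-\tau t^2/4}Q_m$, gives (3.4). ∎

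### S4. Proof of Proposition 1

Take $\theta_s=\varepsilon u_s$ with $u_s=d_s/\{n_k(s)+n_l(s)\}$. Over the $2n$ subjects, $u$ has mean zero and variance $\zeta=\chi^2_{kl}/(2n)$. Its two arm means are $\zeta$ and $-\zeta$, so its within-arm variances average to $\zeta-\zeta^2$.

The quantity $E^k_a$ is the moment generating function, at $\varepsilon$, of the sum of $u$ over a uniformly chosen $a$-subset of arm $k$. That sum has variance $a(n-a)/(n-1)$ times the within-arm variance. For $a+b=m$ and $t=a-b$, the first-order terms in $\rho$ cancel, and

$$
\frac{\rho(a,b)}2=1+\frac{\varepsilon^2}2\left[t^2\zeta^2+\frac{\zeta-\zeta^2}{n-1}\Big\{nm-\frac{m^2+t^2}2\Big\}\right]+O(\varepsilon^3).
$$

The coefficient of $t^2$ in the square brackets is $\zeta\{(2n-1)\zeta-1\}/\{2(n-1)\}$, which is positive by hypothesis. There are finitely many pairs $(a,b)$. For all small $\varepsilon>0$, therefore, $\rho$ is strictly increasing in $|t|$ for every $m$, and the odds ratios are at most $\Lambda$. The strict covariance inequality completes the proof. ∎

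### S5. Proof of Theorem 2

(a) The Poisson case follows from the additivity of Poisson variables.

For gamma outcomes, write $Y_{ki}=\mu_{ki}G_{ki}/\nu$, with independent unit-scale gamma variables $G_{ki}$ of shape $\nu$. Their sum $G_k$ has shape $n_k\nu$ and is independent of the Dirichlet vector $(G_{ki}/G_k)_i$. Hence $X_k=\Theta_kG_k/\nu$, which is the working-model total with mean $\Theta_k$ per subject.

For negative binomial outcomes, $Y_{ki}$ is conditionally Poisson with mean $\mu_{ki}G_{ki}/\nu$. So $X_k$ is conditionally Poisson with mean $\Theta_kG_k/\nu$, as required.

The statement about unbiased tests follows by averaging their power over $\Theta$.

(b) Condition on $\Theta$, and let $\vartheta_k$ be the natural parameter corresponding to $\Theta_k$. Given $M=m$, the density of $X$ with respect to $Q_m$ is proportional to $\exp(\sum_k\vartheta_kx_k)$. Its symmetrization $\psi$ is symmetric, convex and bounded on the support of $Q_m$, and is therefore Schur-convex. By Lemma 1,

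$$
\mathbb E(\varphi\mid M=m,\Theta)=\frac{Q_m(\varphi\psi)}{Q_m\psi}\ge Q_m\varphi .
$$

Averaging over $\Theta$ given $M=m$ proves (3.3).

(c) For two arms, $\psi\propto\cosh\{(\vartheta_k-\vartheta_l)(x_k-x_l)/2\}$. The last inequality is thus strict exactly when $\Theta_k\ne\Theta_l$. The density of $M$ at $m$ is positive for every $\Theta$, so equality in (3.3) holds exactly when $\Theta_k=\Theta_l$ almost surely. For Poisson outcomes, this means $\bar\mu_k=\bar\mu_l$. In the other families, $\Theta_k$ and $\Theta_l$ are independent, so both must equal the same constant. A Dirichlet average is constant only when all the averaged means coincide. ∎

### S6. Proof of Theorem 3

Label the arms $1$ and $0$ so that $n_1\ge n_0$, and drop the subscripts $kl$. Then $\Delta=n_1-\sum_s\min\{n_1(s),n_0(s)\}$. Let $L\le\log\Lambda$ be the range of the log odds in the two arms. If $L=0$, the working model is correct and the claim holds. Assume $L>0$.

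Fix $0\le y\le n_0-1$. By repeated use of Lemma 2(c), enlarge arm $0$ to size $n_1$ without changing $\lambda^0_y$ or leaving this range. The two lists of log odds now agree in at least $n_1-\Delta$ entries. Lemma 2(a) gives

$$
|\lambda^1_y-\lambda^0_y|\le\beta:=\Lambda\Delta L/n_1 .
$$

Arm $1$ has at least $n^*$ subjects at each end of the range, so its variance $v_1$ satisfies $n_1v_1\ge n^*L^2/2$. By Lemma 2(b),

$$
\lambda^1_{x-1}-\lambda^1_x\ge\kappa:=\frac{n^*L^2}{2n_1^2\Lambda^2}.
$$

Let $R(x)\propto E^1_xE^0_{m-x}$ be the density of $X_1$ given $M=m$ with respect to $Q_m$, so that $Q_mR=1$. If $x\ge m/2$ and both $x$ and $x+1$ are in the support, then

$$
\log\frac{R(x+1)}{R(x)}=\lambda^1_x-\lambda^0_{m-1-x}\le\beta-\kappa(2x-m+1).
$$

Summing over $j$ consecutive steps gives at most $j\beta-j^2\kappa\le\beta^2/(4\kappa)=\eta$. Hence, on the support,

$$
R(x)\le e^\eta R(x')\qquad\text{whenever }x\ge x'\ge m/2 .\tag{S.5}
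$$

Let $u(x)$ be the randomized indicator of the upper half of $Q_m$. It equals $0$ below a median and $1$ above it, and its value at the median is chosen so that $Q_mu=1/2$. Because $n_1\ge n_0$, we have $Q_m(X_1=x)\ge Q_m(X_1=m-x)$ for $x\ge m/2$. Thus $Q_m(X_1\ge m/2)\ge1/2$, and $u$ vanishes below $m/2$.

The upper rejection region $A_+=\{x:Q_m(X_1\ge x)\le\alpha/2\}$ is an upper tail on which $u=1$. Suppose it is nonempty, and let $\bar R$ be the $Q_m$-average of $R$ on $A_+$. By (S.5), $R\ge e^{-\eta}\bar R$ at every point outside $A_+$ where $u>0$. Therefore $Q_m(Ru)\ge e^{-\eta}\bar R/2$, and

$$
\mathbb P(X_1\in A_+\mid M=m)=Q_m(A_+)\,\bar R\le\alpha e^\eta Q_m(Ru).
$$

This bound is trivial if $A_+$ is empty. Interchanging successes and failures bounds the probability of the lower rejection region by $\alpha e^\eta Q_m\{R(1-u)\}$. Adding the two bounds and using $Q_mR=1$ proves the theorem. ∎

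### S7. Proof of Corollary 1

A false rejection by the closed procedure requires $\varphi_{\{0\}\cup I}$ to reject. Under the conditions of (a), Theorem 1 bounds the probability of this event by $\alpha$.

A false rejection by Holm's procedure requires $p_{0k}\le\alpha/|I|$ for some $k\in I$. Apply the union bound, using Theorem 1 for each pair $\{0,k\}$ in (a), and Theorem 3 in (b). ∎

## References

Bugni, F. A., Canay, I. A. and Shaikh, A. M. (2019). Inference under covariate-adaptive randomization with multiple treatments. *Quantitative Economics* **10**, 1747–1785.

Cohen, A. and Sackrowitz, H. B. (1987). Unbiasedness of tests for homogeneity. *Annals of Statistics* **15**, 805–816.

Freeman, G. H. and Halton, J. H. (1951). Note on an exact treatment of contingency, goodness of fit and other problems of significance. *Biometrika* **38**, 141–149.

Gail, M. H. (1988). The effect of pooling across strata in perfectly balanced studies. *Biometrics* **44**, 151–162.

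Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.

Harris, T. E. (1977). A correlation inequality for Markov processes in partially ordered state spaces. *Annals of Probability* **5**, 451–454.

Hauck, W. W. and Donner, A. (1977). Wald's test as applied to hypotheses in logit analysis. *Journal of the American Statistical Association* **72**, 851–853.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* **27**, 713–721.

Holm, S. (1979). A simple sequentially rejective multiple test procedure. *Scandinavian Journal of Statistics* **6**, 65–70.

Li, Y., Ma, W., Qin, Y. and Hu, F. (2021). Testing for treatment effect in covariate-adaptive randomized trials with generalized linear models and omitted covariates. *Statistical Methods in Medical Research* **30**, 2148–2164.

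Marcus, R., Peritz, E. and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. *Biometrika* **63**, 655–660.

Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

Shao, J. and Yu, X. (2013). Validity of tests under covariate-adaptive biased coin randomization and generalized linear models. *Biometrics* **69**, 960–969.

Shao, J., Yu, X. and Zhong, B. (2010). A theory for testing hypotheses under covariate-adaptive randomization. *Biometrika* **97**, 347–360.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

Yu, Y. (2009). Stochastic ordering of exponential family distributions and their mixtures. *Journal of Applied Probability* **46**, 244–254.

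Zhai, G. and Hu, F. (2026a). Valid test for multi-arm trials with generalized linear models under covariate-adaptive randomization. arXiv:2608.25272.

Zhai, G. and Hu, F. (2026b). Strong simultaneous inference for restricted mean survival time processes in multi-arm trials under covariate-adaptive randomization. arXiv:2610.27466.
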